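\documentclass[10pt]{scrartcl}
\usepackage[bottom=2.4cm,top=2.4cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\tA}{\widetilde{\mathbf{A}}}
\newcommand{\hu}{\widehat{\mathbf{u}}}
\newcommand{\M}{\mathcal M}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{exam}[thm]{Example}
\newtheorem{cor}[thm]{Corollary}

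\begin{document}
\title{Dimension-Free Depth Bounds for Sparse Recovery with ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-1.5cm}
\begin{abstract}
We study how many layers a network needs to recover $k$-sparse vectors in $\R^n$ from linear measurements. For Gaussian matrices, and for every redundant tight frame with the restricted isometry property, we prove that $L$ rectifier layers of width $N\geq n$ leave an error of at least $(k/(LN))^{CL}$. This holds for arbitrary weights, in an explicit range of depths, and the dimension enters the bound only through the ratio $N/k$. When $k$, $n$ and $N$ are proportional, accuracy $\varepsilon$ therefore requires depth of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, so training improves on unrolled soft thresholding by at most a doubly logarithmic factor. The bound covers all decoders that choose affine linear maps by layers of sign tests. For this class we prove a matching upper bound, so that its optimal error is $(k/(LN))^{\Theta(L)}$.
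\end{abstract}

\section{Introduction}
Trained networks have replaced iterative solvers in many parts of signal processing. Heinecke and Hwang~\cite{HH19} place networks with rectified linear units (ReLU) in the line of orthonormal bases, frames and learned dictionaries, and they recall a basic test case: can a forward pass solve the sparse representation problem without the cost of iteration? Given a dictionary $\bA\in\R^{m\times n}$, the task is to approximate every $k$-sparse $\bx$ in the unit ball to accuracy $\varepsilon$ from $\by=\bA\bx$. Unrolling a thresholding algorithm does this with $O(\log(1/\varepsilon))$ layers of width $O(n)$. A trained network, however, need not resemble any algorithm. Its weights may be of any size and may depend on $\bA$ in any way. It is conceivable that in high dimension a fixed number of layers of width $O(n)$ reaches every fixed accuracy. This paper shows that it cannot, and that the unrolled algorithm is close to optimal. Section~\ref{history} reviews the problem and earlier work, and Section~\ref{main} contains the results and proofs.\\
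Our main contribution is a dimension-free lower bound (Theorem~\ref{lower}). Let $\bA$ be a unit norm tight frame with $m\leq n/2$ and the restricted isometry property. Then every network of depth $L$ and width $N\geq n$ that attains accuracy $\varepsilon$ satisfies
\begin{align}\label{headline}
L\log\frac{LN}{k}\;\geq\; c\,\min\Big\{\log\frac1\varepsilon,\ \frac{k^2}{m}\Big\},
\end{align}
with an absolute constant $c>0$. For Gaussian $\bA$ the term $k^2/m$ improves to $k$. The proof uses only the description of a network by configurations and affine linear pieces given in~\cite{HH19}. It therefore applies to a larger class of decoders, which may for instance solve a least squares problem in every layer. Our second contribution is a construction (Theorem~\ref{upper}) showing that for this class the dependence of \eqref{headline} on $L$, $N$ and $\varepsilon$ is sharp, including the factor $L$ inside the logarithm. Corollary~\ref{summary} gives the consequences for ReLU networks.

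\section{From iterative thresholding to learned decoders and depth bounds}\label{history}

Let $\Sigma_k$ be the set of vectors with at most $k$ nonzero entries. The \emph{error} of a decoder $\M\colon\R^m\to\R^n$ is
\[
\sup\{\|\M(\bA\bx)-\bx\|\colon \bx\in\Sigma_k,\ \|\bx\|\leq1\}.
\]

\medskip
\textit{Frames and restricted isometries:}
The restricted isometry constant $\delta_k$ of $\bA$ is the least $\delta$ such that $|\|\bA\bx\|^2-\|\bx\|^2|\leq\delta\|\bx\|^2$ on $\Sigma_k$. We call $\alpha$ a \emph{lower frame bound} if $\|\bA^\top\bw\|^2\geq\alpha\|\bw\|^2$ for all $\bw$. A unit norm tight frame has $\alpha=n/m$. The standard random dictionaries of compressed sensing have, with high probability, both a small $\delta_{6k}$ and a lower frame bound of order $n/m$. This holds for normalized Gaussian and Bernoulli matrices with $Ck\log(en/k)\leq m\leq n/C$, and for $m\geq Ck\log^4n$ normalized random rows of a Hadamard matrix, see~\cite{FR13,Ver18}.

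\medskip
\textit{Unrolled networks:}
Gregor and LeCun~\cite{GL10} proposed to train the matrices and thresholds of iterative soft thresholding, which gave the LISTA network. Mousavi and Baraniuk~\cite{MB17} trained decoders with no such structure. Chen, Liu, Wang and Yin~\cite{CLWY18} proved that suitable LISTA weights give an error that decays geometrically with depth. They later obtained superlinear convergence for individual signals~\cite{CLWY21}. Here we are concerned with rates that hold uniformly over the signals.

\medskip
\textit{Lower bounds:}
The closest earlier results restrict either the weights or the depth. Liu, Chen, Wang and Yin~\cite{LCWY19} show that the geometric rate is tight for a class of LISTA weights that produce no false positives. Celentano, Montanari and Wu~\cite{CMW20} bound the error of first order methods, which use a Gaussian $\bA$ only through products with $\bA$ and $\bA^\top$. For arbitrary weights, Bamberger, Heckel and Krahmer~\cite{BHK23} prove that one hidden layer cannot achieve small relative error on all of $\Sigma_1$, whereas two hidden layers of unspecified width reach any accuracy on $\Sigma_k$. Indeed, two hidden layers represent every ReLU network exactly~\cite{BHRSY26}. A depth bound must thus involve the width.\\
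The usual depth bounds count affine linear pieces along a line~\cite{Tel16,Yar17}. They do not apply directly here, since the ideal decoder is linear on every segment in $\bA\Sigma_k$. We instead hide the signal on many scales, in the spirit of round-by-round lower bounds for parallel computation~\cite{Nem94,Mul99}. We know of no earlier bound that grows with $1/\varepsilon$ uniformly in the dimension and allows arbitrary weights.

\medskip
\textit{Deep decoders:}
A \emph{ReLU representation} of depth $L$ and width $N$ is a map
\[
\M=M_{L+1}\circ\rho\circ M_L\circ\cdots\circ\rho\circ M_1,
\]
where the $M_\ell$ are affine linear, $\rho(t)=\max(0,t)$ acts componentwise, and each hidden layer has at most $N$ units. Note that $L\geq1$ counts the hidden layers.

\paragraph{Notation:}
Matrices and vectors are set in bold. We write $\|\cdot\|$ for the Euclidean norm, $\be_i$ for the standard basis vectors, $\bP_U$ for the orthogonal projection onto $U$, and $\spt\bx$ for the support of $\bx$. A subscript $T$ restricts a vector to the entries, or a matrix to the columns, indexed by $T$. The row space of $\bA$ is $V\subset\R^n$. A \emph{flat} is a nonempty affine subspace, and its \emph{normal space} is the orthogonal complement of its direction. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line.

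\section{Accuracy of gated and ReLU representations}\label{main}

Following~\cite{HH19}, let $\theta_\ell\in\{0,1\}^N$ mark the rectifiers of layer $\ell$ whose input is positive. Once $\theta_1,\ldots,\theta_{\ell-1}$ are fixed, the input of layer $\ell$ is the affine linear function $M_\ell\diag(\theta_{\ell-1})\cdots\diag(\theta_1)M_1\by$. We keep this property and drop all relations between the pieces.

\paragraph{Gated representations:}
A \emph{test} asks whether an affine linear function of the input is positive. A \emph{gated representation} of depth $L$ and width $N$ performs $L$ layers of $N$ tests, with outcomes $\theta_1,\ldots,\theta_L$. The tests of layer $\ell$ may depend arbitrarily on the \emph{configuration} $(\theta_1,\ldots,\theta_{\ell-1})$. The output is $\M^\theta(\by)$, where the affine linear map $\M^\theta$ depends arbitrarily on $\theta=(\theta_1,\ldots,\theta_L)$.

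In the lower bound we also allow $q$ \emph{free inputs} $\bphi\in\R^q$. The tests and the maps $\M^\theta$ are then affine linear in $(\by,\bphi)$, and $\bphi$ may be chosen in any way, even with knowledge of $\bx$. Unless free inputs are mentioned, $q=0$.

\begin{exam}
Every ReLU representation is a gated representation of the same depth and width, also if skip connections are added. A piecewise affine activation with $b$ breakpoints, continuous or not, needs $2b$ tests per unit. Least squares on a set of columns selected by earlier tests needs no further test.

Free inputs cover data-dependent thresholds, such as a multiple of the Euclidean norm of the residual. They also cover the selection of the $k$ largest entries of $\bv\in\R^n$: supply the $k$-th largest modulus as $\phi_1$ and an index for breaking ties as $\phi_2$, and test $\pm v_i\pm\phi_1$ and $\phi_2-i$. Hence $L$ iterations of iterative hard thresholding, hard thresholding pursuit or CoSaMP (see~\cite{FR13}) form a gated representation of depth $O(L)$ and width $O(n)$ with $O(L)$ free inputs.
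\end{exam}

\paragraph{Spread dictionaries:}
The lower bound needs one property of the dictionary. We call $\bA$ \emph{$\kappa$-spread}, where $0<\kappa\leq1$, if
\[
\|\bv\|_1\geq\kappa\sqrt n\,\|\bv\|\quad\text{for all }\bv\in V.
\]
By Kashin's theorem~\cite{Kas77,FR13}, a Gaussian matrix with $m\leq n/2$ is $\kappa$-spread for an absolute constant $\kappa$, with probability at least $1-2e^{-cn}$. The following deterministic criterion is a variant of an observation of Lyubarskii and Vershynin~\cite{LV10}.

\begin{prop}\label{spread}
If $\delta_k\leq1/4$ and $\bA$ has a lower frame bound $\alpha\geq2$, then $\bA$ is $\kappa$-spread with $\kappa^2=\alpha k/(9n)$.
\end{prop}
\begin{proof}
Let $\bv=\bA^\top\bw$, and let $S$ index $k$ entries of $\bv$ of largest modulus. Then
\[
\|\bv_S\|^2\leq\tfrac54\|\bw\|^2\leq\tfrac5{4\alpha}\|\bv\|^2\leq\tfrac58\|\bv\|^2 .
\]
The other entries have modulus at most $\|\bv_S\|/\sqrt k$. Thus $\frac38\|\bv\|^2\leq\|\bv_{S^c}\|^2\leq\sqrt{5/(4\alpha k)}\,\|\bv\|\,\|\bv\|_1$, which gives $\|\bv\|_1\geq\frac13\sqrt{\alpha k}\,\|\bv\|$.
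\end{proof}

\subsection{Input space partition near sparse signals}

We look for a ball around a sparse vector on which few configurations occur. Asking for a single configuration would cost a power of $N$ in the radius at every layer, and would give nothing for fixed $\varepsilon$ and large $n$. We therefore let many hyperplanes cross the ball, and only avoid points where many independent ones meet. This suffices by the following standard consequence of the Sauer--Shelah lemma.

\begin{prop}\label{count}
Let $f_1,\ldots,f_N$ be affine linear functions and $\Omega$ a convex set. If the tests $f_i>0$ produce more than $\sum_{i<d}\binom Ni$ outcome vectors on $\Omega$, then $d$ of the functions have linearly independent linear parts and a common zero in $\Omega$.
\end{prop}
\begin{proof}
By the Sauer--Shelah lemma~\cite[Section~8.3]{Ver18}, some $d$ of the functions, say $f=(f_1,\ldots,f_d)$, produce all $2^d$ outcomes. Choose a point of $\Omega$ for each outcome, and let $K\subset f(\Omega)$ be the convex hull of their images. If $\mathbf 0\notin K$, then some functional $\langle\bc,\cdot\rangle$ is positive on $K$. This fails at the chosen point where $f_i>0$ exactly when $c_i<0$. So $f$ has a zero in $\Omega$. If the linear parts were dependent, then $\langle\bc,f\rangle$ would be constant, hence zero, for some $\bc$ with a positive entry. This fails at the point where $f_i>0$ exactly when $c_i>0$.
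\end{proof}

The center of the ball will be a sum of random sparse vectors. For $1\leq j\leq n$, draw $j$ independent uniform indices from $\{1,\ldots,n\}$. Give each index that was drawn an independent value, uniform in $[-j^{-1/2},j^{-1/2}]$, and set the other entries to zero. We call the resulting vector $\bz$ a \emph{random $j$-block}. It lies in $\Sigma_j$ and has norm at most $1$. A random block rarely comes close to a flat of large codimension.

\begin{prop}\label{smallball}
Let $\bA$ be $\kappa$-spread, $\bz$ a random $j$-block, and $r$ an integer with $1\leq r\leq\kappa^2j/16$. Let $F\subset\R^n$ be a flat whose normal space $U$ satisfies one of the conditions
\begin{itemize}
\item[(i)] $U\subset V$ and $\dim U\geq r$;
\item[(ii)] $\dim U\geq n/3$.
\end{itemize}
Then for every $\xi>0$,
\[
\Pr\big(\dist(\bz,F)\leq\xi\big)\leq\Big(\frac{7\xi n}{\kappa r}\Big)^r+e^{-\kappa^2j/64}.
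\]
\end{prop}
\begin{proof}
We reveal the indices one at a time and try to select $r$ of them. Suppose that $r-d$ indices have been selected, where $d\geq1$. Let $U'$ be the orthogonal complement in $U$ of the vectors $\bP_U\be_i$ with $i$ selected, and put $a_i=\|\bP_{U'}\be_i\|$. We select the next index $i$ if
\begin{align}\label{good}
a_i\geq\frac\kappa2\sqrt{d/n}.
\end{align}
In particular, no index is selected twice.

At least $\kappa^2n/8$ indices satisfy \eqref{good}. To see this, put $d'=\dim U'=\sum_ia_i^2$. In case (i) we have $d'\geq d$. A standard Gaussian vector $\bg$ in $U'$ has $\mathbb E\|\bg\|_1=\sqrt{2/\pi}\sum_ia_i$ and $\mathbb E\|\bg\|\geq\sqrt{2d'/\pi}$. Since $\bg\in V$, it follows that $\sum_ia_i\geq\kappa\sqrt{nd'}$. The indices satisfying \eqref{good} thus contribute at least $\frac\kappa2\sqrt{nd'}$ to this sum, and by the Cauchy--Schwarz inequality there are at least $\kappa^2n/4$ of them. In case (ii) we have $d\leq r\leq n/16$ and $d'\geq n/4$. As $a_i\leq1$, at least $n/8$ indices have $a_i^2\geq1/8$, and these satisfy \eqref{good}.

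The probability that fewer than $r$ indices are selected is therefore at most the probability that a binomial variable with mean $\kappa^2j/8$ falls below half its mean. By Chernoff's inequality this is at most $e^{-\kappa^2j/64}$.

Now condition on indices for which the selection succeeds, and on the entries of $\bz$ that were not selected. Let $U_0\subset U$ be the span of the $r$ selected vectors $\bP_U\be_i$. Then $\bP_{U_0}\bz$ is uniformly distributed on a parallelepiped in $U_0$. By \eqref{good} and $r!\geq(r/e)^r$, its volume is at least
\[
\Big(\frac2{\sqrt j}\Big)^r\prod_{d=1}^r\frac\kappa2\sqrt{\frac dn}\;\geq\;\Big(\kappa\sqrt{\frac r{enj}}\Big)^r.
\]
The event $\dist(\bz,F)\leq\xi$ confines $\bP_{U_0}\bz$ to a ball of radius $\xi$ in $U_0$, whose volume is at most $(2\pi e/r)^{r/2}\xi^r$. Since $j\leq n$ and $e\sqrt{2\pi}<7$, the ratio of the two volumes is at most $(7\xi n/(\kappa r))^r$.
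\end{proof}

For the rest of this subsection, let $\bA$ be $\kappa$-spread with $k\leq m\leq n/2$, and fix a gated representation of depth $L$ and width $N\geq n$ with $q$ free inputs. Put $\Lambda=LN/(\kappa k)$, so that $\Lambda\geq2L$, and assume
\begin{align}\label{range}
2^{16}L\log\Lambda\leq\kappa^2k\qquad\text{and}\qquad 2^{17}qL^3\log\Lambda\leq\kappa^2k.
\end{align}
Define
\[
j=\Big\lfloor\frac k{L+1}\Big\rfloor,\qquad J=\frac{\kappa^2j}{256},\qquad\lambda=25\log\Lambda,\qquad\eta=e^{-16\lambda}=\Lambda^{-400},\qquad h_0=\frac J{4L^2\lambda}.
\]
By \eqref{range} we have $j\geq k/(4L)$, hence $J\geq\kappa^2k/(2^{10}L)$ and $h_0\geq\kappa^2k/(2^{12}L^3\lambda)$. It follows that
\begin{align}\label{parameters}
J\geq2\lambda,\qquad q\leq h_0,\qquad\frac{14N}{\kappa h_0}\leq2^{16}\lambda\Lambda^3\leq2^{21}\Lambda^4\leq e^\lambda.
\end{align}
With independent random $j$-blocks $\bz_1,\ldots,\bz_{L+1}$, let
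\begin{align}\label{signal}
\bx_t=\frac12\sum_{i=1}^t\eta^{i-1}\bz_i\quad(0\leq t\leq L+1),\qquad\bx=\bx_{L+1}.
\end{align}
Let $B_t\subset\R^n$ be the closed ball with center $\bx_t$ and radius $\eta^t$. Since $\eta\leq1/2$, these balls are nested and all contain $\bx$. In particular $\|\bx\|\leq1$, and clearly $\bx\in\Sigma_k$.

A configuration \emph{occurs on $B_t$} if it is produced by an input $(\bA\bx',\bphi)$ with $\bx'\in B_t$ and $\bphi\in\R^q$. Let $Q(\ell,t)$ be the number of configurations of the first $\ell$ layers that occur on $B_t$, with $Q(0,t)=1$. It depends only on $\bz_1,\ldots,\bz_t$. Each new layer can multiply this number by a factor exponential in $j$, and these factors must not accumulate. The next result shows that the contribution of a layer to $\log Q$ decays quadratically in the number of later blocks, which makes the contributions summable.

\begin{prop}\label{zoom}
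With probability at least $1-L(L+1)e^{-\lambda}$,
\begin{align}\label{aging}
\log Q(\ell,t)\leq\frac J{t-\ell+1}\qquad\text{for all }0\leq\ell\leq t\leq L.
\end{align}
\end{prop}
\begin{proof}
Fix $1\leq\ell\leq t\leq L$ and put
\[
a=t-\ell+1,\qquad b=\lceil a/2\rceil,\qquad t'=t-b,\qquad h=\frac J{2a(a+1)\lambda},\qquad r=\lfloor h\rfloor+1.
\]
Then $\ell-1\leq t'<t$ and $q\leq h_0\leq h<r\leq J\leq N/2$. The inequality $\sum_{i\leq d}\binom Ni\leq(eN/d)^d$ holds for real $0<d\leq N$. Applying it with $d=2h$ and $d=2r$, and using \eqref{parameters}, gives
\begin{align}\label{binomials}
\sum_{i<r+q}\binom Ni\leq e^{2\lambda h}=e^{J/(a(a+1))},\qquad\binom N{r+q}\leq e^{2\lambda r}.
\end{align}

Take a configuration of the first $\ell-1$ layers that occurs on $B_{t'}$. It determines $N$ tests in layer $\ell$, which we regard as affine linear functions of $(\bx',\bphi)\in\R^{n+q}$. Any $r+q$ of them with independent linear parts vanish together on a flat of dimension $n-r$. The projection $F$ of this flat to $\R^n$ has codimension at least $r$. Since $F$ is invariant under translation by $\ker\bA$, its normal space lies in $V$. Let $\mathcal F$ be the family of all flats $F$ obtained in this way from all such configurations. It depends only on $\bz_1,\ldots,\bz_{t'}$ and has at most $Q(\ell-1,t')e^{2\lambda r}$ members.

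Call the pair $(\ell,t)$ \emph{bad} if $\log Q(\ell-1,t')\leq J/b$ and some $F\in\mathcal F$ meets $B_t$. Condition on all blocks except $\bz_{t'+1}$. This fixes $\mathcal F$ and $Q(\ell-1,t')$. A given $F$ then meets $B_t$ exactly when $\bz_{t'+1}$ is within distance $2\eta^b$ of a fixed translate of $F$. Proposition~\ref{smallball}(i) and \eqref{parameters} give
\[
\Pr\big((\ell,t)\text{ is bad}\big)\leq e^{J/b+2\lambda r}\Big((e^\lambda\eta^b)^r+e^{-4J}\Big).
\]
As $a(a+1)\leq6b^2$, we have $J/b\leq12b\lambda r$. So the first of the two resulting terms is at most $(e^{15\lambda}\eta)^{br}\leq e^{-\lambda}$. As $2\lambda r\leq J/2+2\lambda\leq3J/2$, the second is at most $e^{-3J/2}\leq e^{-\lambda}$. There are $L(L+1)/2$ pairs, so with the stated probability none is bad.

Suppose that no pair is bad. We prove \eqref{aging} by induction on $\ell$, the case $\ell=0$ being trivial. For $\ell\geq1$ and $t\geq\ell$, the induction hypothesis gives
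\[
\log Q(\ell-1,t')\leq\frac J{a+1-b}\leq\frac Jb.
\]
Hence no member of $\mathcal F$ meets $B_t$. Every configuration of the first $\ell-1$ layers that occurs on $B_t$ also occurs on $B_{t'}$. By Proposition~\ref{count} with $\Omega=B_t\times\R^q$ and $d=r+q$, and by \eqref{binomials}, it has at most $e^{J/(a(a+1))}$ continuations that occur on $B_t$. Using the induction hypothesis once more,
\[
\log Q(\ell,t)\leq\log Q(\ell-1,t)+\frac J{a(a+1)}\leq\frac J{a+1}+\frac J{a(a+1)}=\frac Ja.\qedhere
\]
\end{proof}

\subsection{Ranges of the affine linear maps}

Each map $\M^\theta$ takes its values in a flat of dimension at most $m+q$. By Proposition~\ref{zoom}, too few of these flats are available on $B_L$ to approximate the last block. This gives the main result.

\begin{thm}\label{lower}
Let $\bA\in\R^{m\times n}$ be $\kappa$-spread, let $k\leq m\leq n/2$ and $N\geq n$, and put $\Lambda=LN/(\kappa k)$.
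\begin{itemize}
\item[(i)] Assume \eqref{range}, and let $\bx$ be the random $k$-sparse vector \eqref{signal}. Every gated representation $\M$ of depth $L$ and width $N$ with $q$ free inputs satisfies
\[
\inf_{\bphi\in\R^q}\|\M(\bA\bx,\bphi)-\bx\|\geq\Lambda^{-400(L+1)}
\]
with probability at least $1-\Lambda^{-20}$.
\item[(ii)] For any $L\geq1$, every gated or ReLU representation of depth $L$ and width $N$ with error at most $\varepsilon$ satisfies
\[
L\log\Lambda\geq2^{-16}\min\{\log(1/\varepsilon),\ \kappa^2k\}.
\]
\end{itemize}
\end{thm}
\begin{proof}
(i) Condition on $\bz_1,\ldots,\bz_L$ such that \eqref{aging} holds, so that $Q(L,L)\leq e^J$. Since $\bx\in B_L$, every possible output $\M(\bA\bx,\bphi)$ lies in the range of one of at most $e^J$ maps $\M^\theta$, and this collection does not depend on $\bz_{L+1}$. Each range is a flat of dimension at most $m+q\leq2n/3$. Recall that $\bx=\bx_L+\frac12\eta^L\bz_{L+1}$. We apply Proposition~\ref{smallball}(ii) with $\xi=2\eta$ and $r=\lfloor J/\lambda\rfloor+1$, which satisfies $h_0\leq r\leq J$. By \eqref{parameters}, the probability that $\bx$ is within $\eta^{L+1}$ of one of the ranges is at most
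\[
e^J\big((e^\lambda\eta)^r+e^{-4J}\big)\leq e^{-14J}+e^{-3J}\leq e^{-\lambda}.
\]
The total probability of failure is at most $(L^2+L+1)\Lambda^{-25}\leq\Lambda^{-20}$.

(ii) If the first condition in \eqref{range} fails, then $L\log\Lambda>2^{-16}\kappa^2k$. Otherwise (i) with $q=0$ gives $\varepsilon\geq\Lambda^{-800L}$.
\end{proof}

The distribution of $\bx$ depends only on $n,k,\kappa,L,N$. The bound therefore also applies to a network that was trained on this very distribution.

\subsection{Matching constructions}

We first recall the rate of unrolled soft thresholding with decreasing thresholds. Results of this type are well known~\cite{XZ13,CLWY18}, and we include the short proof for completeness.

\begin{prop}\label{ista}
If $m\leq n/2$ and $\delta_{3k}\leq\delta$, then some ReLU representation of depth $L$ and width $3n$ has error at most $(2\delta)^L$.
\end{prop}
\begin{proof}
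Let $S_\tau(v)=\rho(v-\tau)-\rho(-v-\tau)$. Put $\bx^0=\mathbf 0$ and $\bx^{t+1}=S_{\tau_t}(\bx^t+\bA^\top(\by-\bA\bx^t))$, where $\tau_t=\delta(2\delta)^t/\sqrt k$. Carrying $\by=\rho(\by)-\rho(-\by)$ along, each step is one layer of width $2n+2m$.

Suppose that $\|\bx^t-\bx\|\leq(2\delta)^t$ and that $\bx^t$ has at most $k$ nonzero entries outside $T=\spt\bx$. The argument of $S_{\tau_t}$ is $\bx+\bh$ with $\bh=(\bI-\bA^\top\bA)(\bx^t-\bx)$, and $\|\bh_{T\cup I}\|\leq\delta(2\delta)^t$ whenever $|I|\leq k$. Thus fewer than $k$ entries of $\bh$ outside $T$ exceed $\tau_t$ in modulus. With $I$ the set of these entries, $\spt\bx^{t+1}\subset T\cup I$ and $\|\bx^{t+1}-\bx\|\leq\|\bh_{T\cup I}\|+\tau_t\sqrt k\leq(2\delta)^{t+1}$.
\end{proof}

Gated representations can converge faster than geometrically. Their tests can ignore the columns that have already been found, and what remains is usually dominated by far fewer than $k$ entries. The next result describes what a single layer can learn about such a vector. It is an instance of the random hyperplane tessellations used in one-bit compressed sensing~\cite{PV14,DM21}.

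\begin{prop}\label{onelayer}
There are absolute constants $C_0,C_1$ with the following property. Let $2k\leq m\leq n$ and $N\geq C_1n$. Let $\tA$ have $m$ rows and at most $n$ columns, with $\frac12\|\bu\|\leq\|\tA\bu\|\leq2\|\bu\|$ on $\Sigma_{4k}$. Let $R>0$, $1\leq s\leq2k$ and $\gamma=(s/N)^{1/3}$. For unknown $\bu\in\Sigma_{2k}$, each of the following tasks can be solved from the outcomes of $N$ fixed tests applied to $\tA\bu$.
\begin{itemize}
\item[(i)] Find $\hu\in\Sigma_s$ such that $\|\bu-\hu\|\leq C_0\gamma R$ whenever $\|\bu\|\leq R$ and $\dist(\bu,\Sigma_s)\leq\gamma^2R$.
\item[(ii)] Accept whenever $\|\bu\|\leq R$, and reject whenever $\|\bu\|>8R$.
\end{itemize}
\end{prop}
\begin{proof}
By scaling, assume $R=1/2$. We use the tests $\langle\bg_i,\bv\rangle+\tau_i>0$, with independent standard Gaussian $(\bg_i,\tau_i)\in\R^{m+1}$. Let $d_N(\bv,\bv')$ be the fraction of tests that separate $\bv$ from $\bv'$. Its mean $d(\bv,\bv')$ is the angle between $(\bv,1)$ and $(\bv',1)$ divided by $\pi$. On the unit ball, $d(\bv,\bv')\geq c\|\bv-\bv'\|$.

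Consider the halfspaces $\{(\bg,\tau)\colon\langle\bg,\bv\rangle+\tau>b\}$ with $\bv\in\tA\Sigma_s$ and $b\in\R$. By the Sauer--Shelah lemma they cut out at most $(en/s)^s(eD/(s+2))^{s+2}$ subsets of any $D\geq s+2$ points. Their pairwise symmetric differences therefore form a class of VC dimension at most $Cs\log(en/s)$. For a class of VC dimension $D$, the expected largest deviation of empirical frequencies from probabilities is at most $C\sqrt{D/N}$~\cite[Section~8.3]{Ver18}. Here this is at most $C\gamma$. Moreover, the matrix with rows $\bg_i$ has expected spectral norm at most $C\sqrt N$. By Markov's inequality we can fix a sample for which all these deviations are at most $C\gamma$, and $\sum_i\langle\bg_i,\bw\rangle^2\leq CN\|\bw\|^2$ for all $\bw$. In particular, $|d_N-d|\leq C\gamma$ for all pairs of points in $\tA\Sigma_s$.

(i) Put $\bv=\tA\bu$. Choose $\hu\in\Sigma_s$ with $\|\hu\|\leq R$ that minimizes $d_N(\bv,\tA\hu)$. This choice uses only the outcomes of the tests. Suppose that $\bu$ satisfies the conditions in (i), let $\bu^\circ$ be a best $s$-term approximation of $\bu$, and put $\bv^\circ=\tA\bu^\circ$. Then $\|\bv-\bv^\circ\|\leq\gamma^2$. A test that separates $\bv$ from $\bv^\circ$ satisfies
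\[
|\langle\bg_i,\bv^\circ\rangle+\tau_i|<\gamma\qquad\text{or}\qquad|\langle\bg_i,\bv-\bv^\circ\rangle|\geq\gamma.
\]
The first event is contained in a symmetric difference of two of our halfspaces that has probability at most $\gamma$, so its frequency is at most $C\gamma$. The second has frequency at most $C\gamma^2$. Hence $d_N(\bv^\circ,\tA\hu)\leq2d_N(\bv,\bv^\circ)\leq C\gamma$. This gives $\|\tA(\bu^\circ-\hu)\|\leq C\gamma$, and thus $\|\bu-\hu\|\leq C\gamma$.

(ii) Use the sample for $s=2k$, with $C_1$ so large that the deviations are at most $1/20$. Accept if $d_N(\tA\bu,\mathbf 0)\leq0.3$. The quantity $d(\tA\bu,\mathbf 0)=\pi^{-1}\arctan\|\tA\bu\|$ is at most $0.25$ if $\|\bu\|\leq R$, and exceeds $0.35$ if $\|\bu\|>8R$.
\end{proof}

Repeating such a layer on the residual gives geometric decay, as shown by Baraniuk, Foucart, Needell, Plan and Wootters~\cite{BFNPW17}. The following construction falls back on their refinement only when it is certain to find many new columns.

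\begin{thm}\label{upper}
Let $6k\leq m\leq n$ and $\delta_{6k}\leq1/4$. For $N\geq Cn$ and $1\leq L\leq k$ there is a gated representation of depth $L$ and width $N$ with error at most $(k/(LN))^{cL}$.
\end{thm}
\begin{proof}
Put $w=N/k$, which we may assume to exceed any given absolute constant. If $L<23$, then Proposition~\ref{onelayer}(i) with $\tA=\bA$, $s=k$ and $R=1$ gives the error $C_0w^{-1/3}\leq(Lw)^{-1/4}$, which suffices. Otherwise let
\[
P=\lfloor L/23\rfloor,\qquad\Gamma=wP,\qquad s=\lceil kP^{-3/4}\rceil,\qquad\gamma=(s/N)^{1/3}.
\]
Then $s\leq\min\{k,2kP^{-3/4}\}$, and therefore $\gamma P^{1/8}\leq2\Gamma^{-1/8}$. Also $\gamma^2\geq\Gamma^{-2/3}$.

The representation works in $P$ phases. It maintains a set $T$ and a number $R$, both determined by earlier outcomes, such that $\bu=\bx_{T^c}$ satisfies $\|\bu\|\leq R$. Initially $T=\emptyset$ and $R=1$. Each phase will add at most $k/P$ indices outside $\spt\bx$ to $T$, so $|T|\leq2k$ throughout. Let $\bP$ project onto the orthogonal complement of the range of $\bA_T$, and put $\tA=\bP\bA_{T^c}$. Then $\tA$ satisfies the hypothesis of Proposition~\ref{onelayer}, because $\delta_{6k}\leq1/4$. Since $\tA\bu=\bP\by$, tests of $\tA(\bu-\hu)$ for known $\hu$ are tests of $\by$.

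Each phase produces an estimate $\hu\in\Sigma_\sigma$ and a bound $\beta\geq\|\bu-\hu\|$. It then adds to $T$ the set $I$ of indices with $|\widehat u_i|>\beta\sqrt{P/k}$. At most $k/P$ of them lie outside $\spt\bx$, as required, and the new remainder satisfies
\begin{align}\label{update}
\|\bu_{I^c}\|\leq\beta\big(1+\sqrt{\sigma P/k}\big).
\end{align}

A phase begins with two layers. The first applies Proposition~\ref{onelayer}(i) to obtain $\hu\in\Sigma_s$. The second applies Proposition~\ref{onelayer}(ii) to $\bu-\hu$, with radius $C_0\gamma R$. If it accepts, we use \eqref{update} with $\sigma=s$ and $\beta=8C_0\gamma R$. The new remainder has norm at most $C\gamma P^{1/8}R\leq\Gamma^{-1/9}R$.

If it rejects, then $\dist(\bu,\Sigma_s)>\gamma^2R$, and we call the phase \emph{slow}. Start again from $\hu=\mathbf 0$ and $\beta=R$. Estimate $\bu-\hu$ by Proposition~\ref{onelayer}(i) with sparsity $2k$ and radius $\beta$, add the result to $\hu$, and keep the $k$ largest entries. The last step at most doubles the error, so this layer reduces $\beta$ by the factor $2C_0(2/w)^{1/3}\leq w^{-1/4}$. After at most $9+8\log P$ such layers we have $\beta\leq\Gamma^{-2}R$. Now \eqref{update} with $\sigma=k$ gives
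\[
\|\bu_{I^c}\|\leq2\Gamma^{-3/2}R\leq\min\{\gamma^2,\Gamma^{-1/9}\}\,R.
\]
Since $\dist(\bu,\Sigma_s)>\gamma^2R$, the set $I$ contains more than $s$ new indices of $\spt\bx$. Hence there are at most $k/s\leq P^{3/4}$ slow phases.

In both cases we replace $R$ by $\Gamma^{-1/9}R$. For $\bx\in\Sigma_k$ with $\|\bx\|\leq1$, the number of layers used is at most $2P+P^{3/4}(9+8\log P)\leq23P\leq L$. On configurations that no such $\bx$ produces, the representation is defined arbitrarily. The output is the least squares solution $\bA_T^+\by$ on $T$, extended by zero. As $\|\bA_T^+\|\leq2$, its error is at most $5\|\bu\|\leq5\Gamma^{-P/9}$. The claim follows from $P\geq L/46$ and $\Gamma\geq(Lw)^{1/2}$, since $w$ is large.
\end{proof}

We combine the bounds. Let $L(\varepsilon,N)$ denote the least depth of a ReLU representation of width $N$ with error at most $\varepsilon$.

\begin{cor}\label{summary}
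In (i) and (ii), let $6k\leq m\leq n/2$ and $\delta_{6k}\leq1/4$, and let $\bA$ have a lower frame bound $\alpha\geq2$.
\begin{itemize}
\item[(i)] If $N\geq Cn$ and $L\log(LN/k)\leq c\alpha k^2/n$, then the infimum $E$ of the errors of all gated representations of depth $L$ and width $N$ satisfies
\[
\Big(\frac k{LN}\Big)^{CL}\leq E\leq\Big(\frac k{LN}\Big)^{cL}.
\]
\item[(ii)] If $3n\leq N\leq Kk$ and $e^{-n}\leq\varepsilon\leq1/16$, then with $c_K>0$ depending only on $K$,
\[
c_K\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\leq L(\varepsilon,N)\leq\lceil\log_2(1/\varepsilon)\rceil.
\]
\item[(iii)] Let $\bA$ have independent $\mathcal N(0,1/m)$ entries, with $m=\lfloor n/2\rfloor$ and $n\geq Ck$. With probability at least $1-Ce^{-ck}$,
\[
c\,\frac{\log(1/\varepsilon)}{\log(n/k)}\leq L(\varepsilon,N)\leq4\,\frac{\log(1/\varepsilon)}{\log(n/k)}
\]
whenever $3n\leq N\leq n^2/k$ and $\log(n/k)\leq\log(1/\varepsilon)\leq\min\{k,n/k\}$.
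\end{itemize}
\end{cor}
\begin{proof}
In (i) and (ii), Proposition~\ref{spread} gives $\kappa^2=\alpha k/(9n)$. As $n\geq12k$, we have $1/\kappa\leq n/k$ and $\Lambda\leq(LN/k)^2$. Part (i) now follows from Theorems~\ref{lower}(i) and~\ref{upper}, since its hypothesis implies \eqref{range} and hence $L\leq k$. For $\alpha=n/m$, Theorem~\ref{lower}(ii) likewise gives \eqref{headline}.

In (ii) we have $\kappa^2k\geq2n/K^2$. Theorem~\ref{lower}(ii) shows that $L\log(KL)\geq cK^{-2}\log(1/\varepsilon)$, which gives the lower bound. The upper bound is Proposition~\ref{ista}.

In (iii), with the stated probability, $\bA$ is $\kappa$-spread for an absolute constant $\kappa$, and $\delta_{3k}\leq C\sqrt{k\log(en/k)/n}\leq\frac12(k/n)^{1/3}$, see~\cite[Chapter~9]{FR13}. Proposition~\ref{ista} gives the upper bound. In particular $L(\varepsilon,N)\leq n/k$, so at this depth $\Lambda\leq C(n/k)^3$. Theorem~\ref{lower}(ii) gives the lower bound.
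\end{proof}

Thus iteration cannot be avoided. In the range of (iii), no choice of weights saves more than a constant factor in depth over unrolled soft thresholding. In the proportional regime (ii), the saving is at most of order $\log\log(1/\varepsilon)$. We do not know whether ReLU networks of linear width can realize this saving. By Theorem~\ref{upper} gated representations can, so a proof that rectifiers cannot would have to use more than configurations. The atomic decomposition of~\cite{HH19}, which ties all affine linear pieces to the same weights, is a natural candidate.

Some hypothesis on the dictionary is necessary. For Gaussian matrices, Theorem~\ref{lower}(ii) shows that exact recovery at width $N\geq n$ needs depth at least $ck/\log N$. In contrast, let $\bA$ be a $\{0,1\}$-matrix with $d$ ones per column, in which any two columns share fewer than $d/(2k)$ ones. DeVore~\cite{DeV07} constructs such matrices with $m=d^2$, $n=d^3$ and $d$ of order $k$. More than half of the $d$ measurements that involve $x_i$ are then equal to $x_i$. Their median recovers $x_i$ exactly, and a sorting network computes it with $O(\log^2k)$ rectifier layers.

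We finally note the limits of the result. The constants are large and have not been optimized, so the theorems describe rates and give no useful numerical bounds for small networks. The signals \eqref{signal} have entries on many scales, and nothing is claimed for signals whose nonzero entries are, say, Gaussian with equal variance. Smooth activations are covered only as far as they can be counted among the free inputs.

\end{document}
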